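# Real-Analytic Approximation of Continuous Monotone Operators and of Equilibrium Resolvents in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is proved that every continuous monotone operator on a closed or open convex subset of a real Hilbert space, separable or not, is a uniform limit of real-analytic operators that are monotone on that set. On open convex sets, gradients can be approximated by gradients. The resolvent of every bifunction satisfying the Blum–Oettli conditions is a uniform limit of resolvents of real-analytic maximal monotone operators. The method also gives Whitney's approximation theorem of order one in every Hilbert space: a $C^1$ mapping into a Banach space can be approximated, together with its derivative, by real-analytic mappings. Applications to systems of equilibrium problems are given.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, not necessarily separable. Given a nonempty closed convex set $C\subset H$ and bifunctions $F_1,\dots,F_N:C\times C\to\mathbf R$, a system of equilibrium problems asks for a point of

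$$S=\bigcap_{i=1}^N \mathrm{EP}(F_i),\qquad \mathrm{EP}(F)=\{u\in C:F(u,v)\ge0\ \ \forall v\in C\}.\tag{1.1}$$

The usual hypotheses go back to Blum and Oettli [1].

**Condition 1.** For all $u,v,z\in C$,

- (A1) $F(u,u)=0$;
- (A2) $F(u,v)+F(v,u)\le0$;
- (A3) $F(u,\cdot)$ is convex and lower semicontinuous;
- (A4) $\limsup_{t\downarrow0}F(u+t(z-u),v)\le F(u,v)$.

Under this condition, each $x\in H$ determines exactly one point $Tx\in C$ with

$$F(Tx,v)+\langle Tx-x,v-Tx\rangle\ge0\quad\forall v\in C.\tag{1.2}$$

The *resolvent* $T$ has fixed point set $\mathrm{EP}(F)$, and $2T-I$ is nonexpansive [2].

**Definition 1.1.** An operator $A$ is *monotone* on a set if $\langle Ax-Ay,x-y\rangle\ge0$ there. A bounded linear operator $L$ is *coercive* if $\langle Lv,v\rangle\ge c\|v\|^2$ for some $c>0$ and all $v$.

**Definition 1.2.** A mapping from an open set $U\subset H$ into a real Banach space is *analytic* if it extends holomorphically to a neighborhood of $U$ in the complexification $H_{\mathbf C}$.

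Buong [3] studied (1.1) for differentiable data. Kim and Buong [4] required only Condition 1, and allowed the data to be replaced by approximations satisfying

$$|F^h(u,v)-F(u,v)|\le h\,g_0(\|u\|)\,\|u-v\|,\tag{1.3}$$

where $g_0$ is bounded on bounded sets. This error enters their convergence proof through the distance between the resolvents. It is natural to ask how far, in these two measures of error, a nonsmooth monotone problem lies from the smooth ones. We take $g_0\equiv1$, so that the error may not grow at infinity.

In infinite dimensions the standard tools do not answer this question. Convolution need not produce Fréchet differentiability, and partitions of unity need not preserve monotonicity. Yosida approximations are in general only Lipschitz and need not converge uniformly. Approximation in the weaker sense of graph convergence is studied in [5].

For mappings without monotonicity, the model result is Whitney's theorem [6] in $\mathbf R^n$. In *separable* Hilbert spaces, Kurzweil [7] approximated continuous mappings by analytic ones, and Moulis [8] approximated $C^1$ mappings and their derivatives by $C^\infty$ mappings. In the same spaces, Hájek and Johanis [9] obtained $C^\infty$ approximations of vector-valued Lipschitz mappings, with a constant factor in the Lipschitz bound. Azagra, Fry and Keener obtained analytic approximations with control of the derivative for *real-valued* functions on these spaces. They treated Lipschitz functions in [10], and bounded Lipschitz functions with uniformly continuous derivative in [11].

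In nonseparable Hilbert spaces one has $C^\infty$ partitions of unity [12] and $C^{1,1}$ regularization of real-valued functions [13]. Convex analytic approximation is known in $\mathbf R^n$ [14] and for norms on separable Hilbert spaces [15]. Convex $C^1$ approximation is known in all Hilbert spaces [16].

In this paper we prove the following statements for every $H$.

1. A $C^1$ mapping from an open subset of $H$ into a Banach space can be approximated by analytic mappings, together with its derivative, within any positive continuous error. A Lipschitz mapping on $H$ is a uniform limit of analytic mappings with the same Lipschitz bound (Theorem 2.9).
2. A continuous monotone operator on a closed or open convex set is a uniform limit of analytic operators whose derivatives are coercive on that set (Theorem 2.10).
3. The gradient of a $C^1$ convex function on an open convex set is a uniform limit of gradients of analytic convex functions (Theorem 2.11).

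To our knowledge, the first two statements are new even for $\ell_2$. As an application, we approximate systems (1.1) by analytic ones. The approximation is in the sense (1.3) for mixed variational inequalities with continuous operators and $C^1$ convex terms, and in the sense of resolvents under Condition 1 alone.

## 2. Main Results

Fix an orthonormal basis $(e_\gamma)_{\gamma\in\Gamma}$ of $H$. Write $x_\gamma=\langle x,e_\gamma\rangle$ and $x_E=\sum_{\gamma\in E}x_\gamma e_\gamma$. Open balls are denoted by $\mathbb B(x,s)$. Below, $U\subset H$ is open, $Y$ is a real Banach space, and an *error function* is a continuous function $\varepsilon:U\to(0,\infty)$.

Polynomials are understood to be continuous, and the norm of a polynomial is its supremum on the unit ball. We put $|f|_r(x)=\max_{0\le j\le r}\|D^jf(x)\|$. We shall often use the functions

$$\nu(x)=(1+\|x\|^2)^{1/2},\quad \mu=\nu^{-3},\qquad\text{for which}\quad \|\nabla\nu\|<1,\quad \mu I\le D^2\nu\le I.\tag{2.1}$$

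**Lemma 2.1** (weighted Hardy inequality, see [17]). *If $w_k>0$ and $u_k\ge0$, then*

$$\sum_kw_k\left(\frac{\sum_{j\le k}w_ju_j}{\sum_{j\le k}w_j}\right)^2\le4\sum_kw_ku_k^2.$$

**Lemma 2.2** (see [18]). *Every monotone operator has a maximal monotone extension. A monotone operator $M$ is maximal if and only if $I+M$ is onto. In that case $(I+\lambda M)^{-1}$ is nonexpansive and defined on all of $H$ for every $\lambda>0$, and the interior of the domain of $M$ is convex.*

Our approximations pass through the following class.

**Definition 2.3.** A mapping $f:U\to Y$ is *tame* if near each point it has the form

$$f=\sum_{i=1}^m\varphi_i(q_1,\dots,q_m)P_i,\tag{2.2}$$

with $\varphi_i\in C_c^\infty(\mathbf R^m)$, real polynomials $q_i$, and $Y$-valued polynomials $P_i$.

Tame mappings are $C^\infty$. The class is closed under locally finite sums and under multiplication by real tame functions. A smooth function of finitely many real tame functions is tame.

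The next construction is in the spirit of [12]. Fix a smooth function $\theta\ge0$ that is positive exactly on $(-\infty,1)$. A *type* consists of an integer $d\ge0$, nonzero rationals $a_1,\dots,a_d$, and positive rationals $\rho,t$. For distinct indices $\gamma_1,\dots,\gamma_d$, the corresponding *bump* of this type is

$$b(x)=t\,\theta\!\left(\frac{\|x-c\|^2}{\rho^2}\right)\prod_{i=1}^d\theta\!\left(4\Big(\frac{x_{\gamma_i}}{a_i}-1\Big)^2\right),\qquad c=\sum_{i=1}^d a_ie_{\gamma_i}.\tag{2.3}$$

The closed ball with center $c$ and radius $\rho$ is called *the ball of $b$*. There are only countably many types.

On the support of $b$ we have $|x_{\gamma_i}|\ge|a_i|/2$. Hence the bumps of one type form a locally finite family. Their supports lie in one bounded set and overlap with bounded multiplicity, and their derivatives of each order are uniformly bounded.

**Lemma 2.4.** *Let $U$ be covered by open subsets $V$, each carrying a positive integer label $m(V)$. There are families $J_n$ of bumps and integers $m_n$, $n\ge1$, with the following properties.*

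(i) *The bumps in $J_n$ have one type, and the ball of each $b\in J_n$ lies in a member $V_{n,b}$ of the cover with label $m_n$.*

(ii) *The sums $s_n=\sum_{b\in J_n}b$ satisfy $U=\bigcup_n\{s_n>1\}$.*

(iii) *There is a locally finite tame partition of unity $(\psi_{n,b})$ on $U$ such that $\psi_{n,b}$ is supported in the ball of $b$ and $K_n:=\sup_U\sum_{b\in J_n}\|D\psi_{n,b}\|<\infty$.*

*Proof.* Enumerate the pairs consisting of a type and a label. For the $n$th pair, let $J_n$ contain all bumps allowed by (i).

Given $x\in V$, choose a rational $\rho$ with $\mathbb B(x,3\rho)\subset V$. Approximate sufficiently many nonzero coordinates of $x$ by rationals, and take $t$ large. This gives a bump with $b(x)>1$ whose ball lies in $V$, and proves (ii).

For (iii), take a smooth $\omega:\mathbf R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$, and set

$$\psi_{n,b}=b\,\frac{\omega(s_n)}{s_n}\prod_{k<n}(1-\omega(s_k)),$$

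with the quotient read as zero when $s_n=0$. By (ii), this family is locally finite on $U$ and its sum telescopes to $1$. The bounds noted after (2.3) give $K_n<\infty$. □

**Lemma 2.5.** *Let $\mathcal K(x)$, $x\in U$, be convex sets of bounded linear operators from $H$ to $Y$. Suppose that each point has an open neighborhood $V$ on which $f:U\to Y$ is a uniform limit of tame mappings $g$ satisfying $Dg(y)\in\mathcal K(y)$ for all $y\in V$. Then, for every error function $\varepsilon$, there is a tame $G:U\to Y$ with*

$$\|G(x)-f(x)\|<\varepsilon(x),\qquad \operatorname{dist}(DG(x),\mathcal K(x))<\varepsilon(x)\quad\forall x\in U.\tag{2.4}$$

*Proof.* Shrink and label the neighborhoods so that $\varepsilon>1/m(V)$ on $V$, and apply Lemma 2.4. On $V_{n,b}$ choose an approximation $g_{n,b}$ with error at most $2^{-n}/(m_n(1+K_n))$. Then $G=\sum\psi_{n,b}g_{n,b}$ satisfies the first inequality. Since $\sum D\psi_{n,b}=0$,

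$$DG=\sum\psi_{n,b}Dg_{n,b}+\sum(g_{n,b}-f)\otimes D\psi_{n,b}.$$

At $x$, the first sum belongs to $\mathcal K(x)$. Every $n$ contributing to the second sum satisfies $1/m_n<\varepsilon(x)$, and its contribution has norm at most $2^{-n}/m_n$. □

The next lemma combines Whitney's successive corrections [6] with Gaussian damping as in [7]. Its first step makes separability unnecessary.

**Lemma 2.6.** *Let $f:U\to Y$ be tame, let $r\ge0$ be an integer, and let $\varepsilon$ be an error function. There is an analytic $g:U\to Y$ with $|g-f|_r<\varepsilon$.*

*Proof.* *Step 1: summing over one family.* Let $\mathcal A$ be the class of real-valued or $Y$-valued $C^r$ mappings on $H$ that, on each ball, are uniform limits of polynomials with respect to $|\cdot|_r$. It is closed under sums and products, whenever these are defined. By the Weierstrass theorem it contains smooth functions of its real-valued members.

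Cover $U$ by open sets $V$ on which (2.2) holds and $\inf_V\varepsilon>0$. Choose the label $m(V)$ larger than all of the following: $1/\inf_V\varepsilon$, the number of terms in (2.2), the degrees and norms of the polynomials, and the $C^{r+1}$ norms of the $\varphi_i$. Apply Lemma 2.4. We claim that $s_n$ and $s_nf$, the latter extended by zero, belong to $\mathcal A$.

For $b\in J_n$, put $\pi_b(x)=\prod_{i=1}^dx_{\gamma_i}^2$. The quotient $b/\pi_b$ is a smooth function of $\|x-c\|^2,x_{\gamma_1},\dots,x_{\gamma_d}$, and this function depends only on the type. Write $bf=\pi_bu_b$, where $u_b$ is this quotient times the representation (2.2) valid on $V_{n,b}$.

Fix a ball and $\eta>0$. By the Arzelà–Ascoli theorem, the functions $\varphi_i$ occurring for $b\in J_n$ form a precompact family in $C^r$ on every cube. The Weierstrass theorem therefore gives polynomials $P_b$, with degrees and norms bounded independently of $b$, such that $|u_b-P_b|_r\le\eta$ on the ball.

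The derivative $D^j\pi_b(x)(v_1,\dots,v_j)$ is a sum of a bounded number of products $\prod_i y^i_{\gamma_i}z^i_{\gamma_i}$, where $y^i,z^i\in\{x,v_1,\dots,v_j\}$. Summing over all index tuples and using the Cauchy–Schwarz inequality, we obtain

$$\sum_{b\in J_n}|D^j\pi_b(x)(v_1,\dots,v_j)|\le c(d,j,R)\qquad(\|x\|\le R,\ \|v_i\|\le1).\tag{2.5}$$

Thus $P=\sum_b\pi_bP_b$ converges absolutely and is bounded on bounded sets. As a pointwise limit of polynomials of bounded degree, it is a polynomial. It can be differentiated termwise, as one sees on finite-dimensional subspaces. The same is true of the locally finite sum $s_nf=\sum_b\pi_bu_b$.

By (2.5) and Leibniz's rule, $|s_nf-P|_r\le c'\eta$ on the ball, with $c'$ independent of $\eta$. The same argument with $f=1$ applies to $s_n$, and the claim follows.

*Step 2: an exhaustion of $U$.* Let $s_n$ vanish outside $\mathbb B(0,R)$, and take a polynomial $P$ within $1/8$ of $s_n$ on $\mathbb B(0,2R)$. For large $l$, the polynomial $p_n=P-3/4-(\|x\|^2/(2R^2))^l$ satisfies

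$$\{s_n>1\}\subset\{p_n>0\}\subset\{s_n>1/2\}.$$

Multiply $p_n$ by a positive constant so that $|p_n(z)|\le2^{-n}$ for $z\in H_{\mathbf C}$ with $\|z\|\le n$. The sets

$$U_n=\{x\in H:\ p_k(x)>1/n\text{ for some }k\le n\}$$

are bounded, open and increasing, and their union is $U$. On $U_n$ the function $\varepsilon$ has a positive lower bound $\varepsilon_n$, and

$$f=\sum_{k\le n}s_kf\Big/\sum_{k\le n}s_k,$$

with denominator greater than $1/2$. By Step 1, $f$ is a uniform limit of polynomials on $U_n$ with respect to $|\cdot|_r$.

*Step 3: holomorphic cutoffs.* For $n\ge2$, take a smooth $\theta_n:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,1/n]$ and to $0$ on $[1/(n-1),\infty)$. Put $\chi_n=\prod_{k\le n}\theta_n(p_k)$. Then $|\chi_n|_r=0$ on $U_{n-1}$ and $|1-\chi_n|_r=0$ outside $U_n$.

Let $\theta_n^\sigma$ be the convolution of $\theta_n$ with the Gaussian density of variance $\sigma^2$, and put $\chi_n^\sigma=\prod_{k\le n}\theta_n^\sigma(p_k)$. This function is holomorphic on $H_{\mathbf C}$ and bounded on bounded sets. As $\sigma\to0$, we have $|\chi_n^\sigma-\chi_n|_r\to0$ uniformly on real balls. The Gaussian tail estimate gives

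$$|\theta_n^\sigma(s+it)|\le\exp\frac{t^2-(s-1/(n-1))_+^2}{2\sigma^2}.\tag{2.6}$$

The function $\iota(z)=(\sum_k|\operatorname{Im}p_k(z)|^2)^{1/2}$ is continuous on $H_{\mathbf C}$ and vanishes on $H$. Hence the open sets

$$W_n=\{z\in H_{\mathbf C}:\|z\|<n,\ \operatorname{Re}p_k(z)>\iota(z)+2/(n-1)\text{ for some }k\le n\}$$

increase and cover $U$. By (2.6), $|\chi_n^\sigma|\le\exp(-1/(2(n-1)^2\sigma^2))$ on $W_n$.

*Step 4: successive corrections.* Choose constants $L_n$ such that $|\chi_nu|_r\le L_n|u|_r$ pointwise on $U_n$ for every $C^r$ mapping $u$. Choose $\delta_n>0$ with

$$\delta_{n+1}\le\delta_n/2,\qquad 3(1+L_{n+1})\delta_n<\varepsilon_{n+1},$$

and polynomials $P_n$ with $|P_n-f|_r\le\delta_n$ on $U_{n+1}$. Define

$$g_1=P_1,\qquad g_n=g_{n-1}+\chi_n^{\sigma_n}(P_n-g_{n-1}).$$

All these mappings are holomorphic on $H_{\mathbf C}$ and bounded on bounded sets. By Step 3 we can take $\sigma_n$ so small that

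$$\|g_n-g_{n-1}\|\le2^{-n}\ \text{ on }W_n,\qquad |(\chi_n^{\sigma_n}-\chi_n)(P_n-g_{n-1})|_r\le\delta_n\ \text{ on }U_{n+1}.$$

The first inequality shows that $g_n$ converges locally uniformly on $\bigcup_nW_n$ to a holomorphic mapping $g$.

Let $x\in U_{n+1}\setminus U_n$, or let $x\in U_1$ and $n=1$. The second inequality gives, at $x$,

$$|g_n-f|_r\le2\delta_n,\qquad |g_{n+1}-g_n|_r\le3L_{n+1}\delta_n+\delta_{n+1},$$

and $|g_k-g_{k-1}|_r\le\delta_k$ for $k\ge n+2$. Therefore $|g-f|_r(x)\le3(1+L_{n+1})\delta_n<\varepsilon(x)$. □

We next modify the truncation used by Moulis [8]. The coordinates are ordered by size instead of by index, and the cutoff varies logarithmically.

**Lemma 2.7.** *For every $\delta>0$ there is a mapping $\Phi:H\to H$ such that*

(i) *$\|\Phi(x)-x\|\le\delta$ for all $x$;*

(ii) *$\Phi$ is $(1+6\delta)$-Lipschitz;*

(iii) *each point has a neighborhood on which $\Phi(y)$ depends only on $y_E$ and $\|y-y_E\|$, for some finite $E\subset\Gamma$.*

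*Proof.* Since $\int_0 ds/s$ diverges, there are $s_0>0$ and a smooth $\varphi:[0,\infty)\to[0,1]$ with $\varphi=0$ on $[0,s_0]$, $\varphi=1$ on $[\delta^2,\infty)$, and $0\le s\varphi'(s)\le\delta$. Define

$$\Phi(x)_\gamma=\varphi(Q_\gamma(x))\,x_\gamma,\qquad Q_\gamma(x)=\sum_{\beta\in\Gamma}\min\{x_\beta^2,x_\gamma^2\}.\tag{2.7}$$

(i) If some coordinate is changed, let $x_\gamma$ be a changed coordinate of largest modulus. Then $\|\Phi(x)-x\|^2\le Q_\gamma(x)<\delta^2$.

(ii) By truncation and Fatou's lemma, it suffices to work in a coordinate subspace $\mathbf R^m$. There $\Phi$ is locally Lipschitz, so we need only bound its derivative almost everywhere. After reordering, we may assume $0<|x_1|<\dots<|x_m|$. Near such a point,

$$Q_k=\sum_{j\le k}x_j^2+(m-k)x_k^2.$$

Using $\varphi'(Q_k)\le\delta/Q_k$, we find

$$|(D\Phi(x)v)_k|\le(1+2\delta)|v_k|+2\delta|x_k|\frac{\sum_{j\le k}|x_jv_j|}{\sum_{j\le k}x_j^2}.$$

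Lemma 2.1 with $w_k=x_k^2$ and $u_k=|v_k/x_k|$ gives $\|D\Phi(x)v\|\le(1+6\delta)\|v\|$.

(iii) Given $x$, choose $t>0$ with $\sum_\beta\min\{x_\beta^2,t^2\}<s_0/4$, and let $E=\{\gamma:|x_\gamma|\ge t/2\}$. Suppose $\|y-x\|<\min\{t,\sqrt{s_0}\}/2$. Then $\sum_\beta\min\{y_\beta^2,t^2\}<s_0$, so $\Phi(y)_\gamma=0$ whenever $|y_\gamma|\le t$. This includes every $\gamma\notin E$. If $|y_\gamma|>t$, then

$$Q_\gamma(y)=\sum_{\beta\in E}\min\{y_\beta^2,y_\gamma^2\}+\|y-y_E\|^2.$$

This proves (iii). □

We can now prove a general approximation theorem with constraints on the derivative.

**Theorem 2.8.** *Let $f:U\to Y$, and let $\mathcal K(x)$, $x\in U$, be convex sets of bounded linear operators from $H$ to $Y$. Suppose that for each point there are a neighborhood $V$, a bounded linear operator $L$, and a number $\kappa$ such that*

$$\operatorname{Lip}\big((f-L)|_V\big)<\kappa,\qquad \{L':\|L'-L\|<\kappa\}\subset\mathcal K(y)\quad\forall y\in V.\tag{2.8}$$

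*Then, for every error function $\varepsilon$, some analytic $G:U\to Y$ satisfies (2.4).*

*Proof.* By Lemmas 2.5 and 2.6, it is enough to verify the hypothesis of Lemma 2.5. We may assume $V=\mathbb B(c,2R)$. Let $f_0=f-L$ have Lipschitz constant $\kappa_0$ on $V$, and fix $\kappa_1\in(\kappa_0,\kappa)$. Take $\delta<R$ with $(1+6\delta)\kappa_0<\kappa_1$. On $\mathbb B(c,R)$, the mapping $f_1=f_0\circ\Phi$ is within $\kappa_0\delta$ of $f_0$ and has Lipschitz constant less than $\kappa_1$.

Fix $x\in\mathbb B(c,R)$. Choose a small $\rho>0$ and enlarge the set $E$ of Lemma 2.7(iii) until $\|x-x_E\|<\rho$. On $\mathbb B(x_E,2\rho)$ we then have

$$f_1(y)=u(y_E,\|y-y_E\|),\qquad u(\xi,t)=f_1(\xi+te),$$

where $e$ is a basis vector with index outside $E$. If $E=\Gamma$, the variable $t$ is omitted.

The mapping $u$ is defined on a finite-dimensional ball of radius $2\rho$. It is even in $t$ and has Lipschitz constant less than $\kappa_1$. Mollify $u$, approximate the result in $C^1$ by a polynomial, and take the even part in $t$. This shows that, on the concentric ball of radius $\rho$, $u$ is a uniform limit of polynomials in $\xi$ and $t^2$ that are $\kappa_1$-Lipschitz in $(\xi,t)$. Since $y\mapsto(y_E,\|y-y_E\|)$ is nonexpansive, $f_1$ is a uniform limit of $\kappa_1$-Lipschitz polynomials on $\mathbb B(x_E,\rho)$.

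Lemma 2.5 now gives a tame mapping $g$ on $\mathbb B(c,R)$ with $\|g-f_1\|<\delta$ and $\|Dg\|<\kappa$. The tame mapping $L+g$ is within $(1+\kappa_0)\delta$ of $f$, and its derivative at $y$ belongs to $\mathcal K(y)$. Letting $\delta\to0$ completes the proof. □

**Theorem 2.9.** *Let $\varepsilon$ be an error function on $U$.*

(i) *If $f:U\to Y$ is continuous, there is an analytic $g$ with $\|g-f\|<\varepsilon$.*

(ii) *If $f:U\to Y$ is $C^1$, there is an analytic $g$ with $\|g-f\|<\varepsilon$ and $\|Dg-Df\|<\varepsilon$.*

(iii) *Let $f:H\to Y$ be $\Lambda$-Lipschitz with $\Lambda>0$, and let $h>0$ and $x_0\in H$. There is an analytic $g$ with $g(x_0)=f(x_0)$ such that $\|g-f\|\le h$ and $\|Dg\|<\Lambda$ at every point of $H$.*

*Proof.* (i) Glue locally chosen constant values of $f$ by the partition of Lemma 2.4, and apply Lemma 2.6.

(ii) Let $\mathcal K(y)$ be the ball of radius $\varepsilon(y)/2$ about $Df(y)$. Near $x$, condition (2.8) holds with $L=Df(x)$ and $\kappa=\varepsilon(x)/4$. Apply Theorem 2.8 with error $\varepsilon/2$.

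(iii) We may assume $\Lambda=1$. Let $0<t<\min\{1,h/4\}$, and let $\mathcal K(y)$ be the ball of radius $1-t\mu(y)/2$ about $0$. By (2.1), the mapping $f\circ(I-t\nabla\nu)$ satisfies (2.8) near $x$ with $L=0$ and $\kappa=1-2t\mu(x)/3$. Theorem 2.8 with error $t\mu/4$ gives an analytic $g$ with $\|Dg\|<1$ and $\|g-f\|\le2t$. Finally, add the constant $f(x_0)-g(x_0)$. □

The following theorem covers closed convex sets, with $U=H$, and open convex sets, with $U=C$.

**Theorem 2.10.** *Let $C$ be a nonempty convex set that is relatively closed in the open set $U$. Let $A:C\to H$ be continuous and monotone. For every $h>0$ there is an analytic $B:U\to H$ such that*

$$\|Bx-Ax\|\le h\quad\text{and}\quad DB(x)\text{ is coercive}\qquad\forall x\in C.\tag{2.9}$$

*In particular, $B$ is strictly monotone on $C$.*

*Proof.* It suffices to obtain the error $3h$. Gluing local values of $A$ by Lemma 2.4, we get a smooth $a:U\to H$, in general not monotone, with $\|a-A\|<h$ on $C$. Define a continuous function $w>0$ on $U$ by

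$$w^2\big(8h^2+2(1+\|Da\|)^2\big)=h\mu/4.\tag{2.10}$$

With $V_n=\{x\in U:w(x)>1/n\}$, put

$$\rho(x)=\sum_{n\ge1}\frac{2^{-n}}n\min\{1,\operatorname{dist}(x,H\setminus V_n)\},\qquad\lambda=\rho^2.$$

Consider a ball in $U$ about $x$ on which $w<2w(x)$. Only terms with $1/n<2w(x)$ are nonzero there. Hence $0<\rho\le2w(x)$ and $\operatorname{Lip}\rho\le2w(x)$ on that ball.

Let $M$ be a maximal monotone extension of $A$. Define $u:U\to H$ by

$$x-\lambda(x)u(x)=(I+\lambda(x)M)^{-1}\big(x+\lambda(x)a(x)\big),$$

and put $A_0=a+u$. Then

$$A_0x\in M\big(x-\lambda(x)u(x)\big).\tag{2.11}$$

Comparison with one fixed point of the graph of $M$ shows that $u$ is locally bounded. For $x\in C$, comparison with $(x,Ax)$ gives $\langle a(x)+u(x)-Ax,u(x)\rangle\le0$. Consequently,

$$\|u(x)\|^2+\|A_0x-Ax\|^2\le\|a(x)-Ax\|^2<h^2\quad\forall x\in C.\tag{2.12}$$

For $y,z\in U$, let $\Delta$ denote the difference of the values at $y$ and $z$, and let a bar denote their mean. From (2.11),

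$$\langle\Delta A_0,y-z\rangle\ge\langle\Delta A_0,\Delta(\lambda u)\rangle=\bar\lambda\|\Delta A_0\|^2+\langle\Delta A_0,\bar u\,\Delta\lambda-\bar\lambda\,\Delta a\rangle.\tag{2.13}$$

It follows that $\bar\lambda\|\Delta A_0\|\le\|y-z\|+\|\bar u\||\Delta\lambda|+\bar\lambda\|\Delta a\|$, so $A_0$ is locally Lipschitz. In particular, $\|u\|<h$ near $C$.

Now let $y,z$ lie in a small ball about $x\in C$. Complete the square in (2.13), and use $(\Delta\lambda)^2\le4\bar\lambda(\Delta\rho)^2$ and (2.10). This gives

$$\begin{aligned}\langle\Delta A_0,y-z\rangle&\ge-\frac{\|\bar u\,\Delta\lambda-\bar\lambda\,\Delta a\|^2}{4\bar\lambda}\\&\ge-2h^2(\Delta\rho)^2-\frac{\bar\lambda}2\|\Delta a\|^2\ge-\frac{h\mu(x)}4\|y-z\|^2.\end{aligned}$$

Thus, on a small ball about $x$, the mapping $f=A_0+h\nabla\nu$ is strongly monotone with constant $h\mu(x)/2$ and Lipschitz with some constant $\Lambda$. For large $\tau$, on this ball,

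$$\operatorname{Lip}(f-\tau I)\le\big(\tau^2-\tau h\mu(x)+\Lambda^2\big)^{1/2}<\tau-h\mu(x)/3.\tag{2.14}$$

For $y\in C$, let $\mathcal K(y)$ consist of the operators $L'$ with $\langle L'v,v\rangle\ge h\mu(y)\|v\|^2/4$ for all $v$. For $y\notin C$, let it consist of all bounded operators. By (2.14), condition (2.8) holds near $x\in C$ with $L=\tau I$ and $\kappa=\tau-h\mu(x)/3$. It holds at the other points because $f$ is locally Lipschitz and $U\setminus C$ is open.

Theorem 2.8 with error $h\mu/8$ gives an analytic $B$ with $\langle DB(x)v,v\rangle\ge h\mu(x)\|v\|^2/8$ on $C$. By (2.12), $\|B-A\|<3h$ on $C$. Integration along segments gives strict monotonicity. □

Composition with $\Phi$ does not preserve gradients, so these need a separate argument. We split subgradients into a finite part and a small tail, as in [15]. We also favor small supports, a device used for $c_0(\Gamma)$ in [19].

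**Theorem 2.11.** *Let $U$ be open and convex, and let $f:U\to\mathbf R$ be continuous and convex. For every $h>0$ there is an analytic $g:U\to\mathbf R$ such that $|g-f|\le h\nu$ and $D^2g(x)$ is coercive for all $x\in U$. If $f$ is $C^1$, we can also arrange that $\|\nabla g-\nabla f\|\le h$ on $U$.*

*Proof.* Put $f_1=f+h\nu$, and let $\varepsilon$ be an error function. We first construct a tame convex function $G$ with $f_1<G\le f_1+\varepsilon$.

*Step 1: functions controlling the tails.* Take an even, smooth, Lipschitz function $\omega$ with $0\le\omega''\le2$ and $\omega(s)=s^2$ for $|s|\le1$. For $j\ge1$, set

$$\zeta_j(x)=\min_{t>0}\Big[t+\frac1{j^2t}+\frac t{j^2}\sum_\gamma\omega\Big(\frac{jx_\gamma}t\Big)\Big].$$

The bracket is jointly convex in $(x,t)$. Locally it is a smooth function of $t$, $\|x\|^2$ and finitely many coordinates, with positive second derivative in $t$. Hence $\zeta_j$ is convex, and it is tame by the implicit function theorem.

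Since $\omega(s)\le s^2$, we have $0\le\zeta_j\le2\nu$, so $\zeta_j$ is $2$-Lipschitz. For fixed $x$ and $t$, the bracket tends to $t$ as $j\to\infty$ by dominated convergence. Thus $\zeta_j\to0$ pointwise. Finally, $vs\le\omega(s)+v^2/4$ for $|v|\le1$. Taking $v=\pm jw_\gamma$ and $s=jx_\gamma/t$, we obtain

$$|\langle w,x\rangle|\le\zeta_j(x)\quad\text{if }\|w\|\le1\text{ and }\sup_\gamma|w_\gamma|\le1/j.\tag{2.15}$$

*Step 2: convex pieces.* For a pair $k=(i,j)$ of positive integers, put

$$\beta_k=\frac1{ij},\qquad Z_k=\frac{\zeta_j}i,\qquad\varepsilon_k=\min\{\varepsilon,2Z_k+2\beta_k\}.$$

Let $\Lambda_k$ be the set of $a\in H$ with $\|a\|\le i$ and all coordinates in $\beta_k\mathbf Z$. Let $|a|$ denote the finite number of nonzero coordinates of $a\in\Lambda_k$. Define

$$c_k(a)=\inf_{z\in U}\big[f_1(z)+\varepsilon_k(z)-\langle a,z\rangle-Z_k(z)\big],$$

$$q_{k,a}=\langle a,\cdot\rangle+Z_k+c_k(a)-\beta_k(1-2^{-|a|}),\qquad\delta_{k,a}=2^{-|a|-2}\beta_k.$$

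The function $c_k$ is weakly upper semicontinuous. We discard the pairs $(k,a)$ with $c_k(a)=-\infty$. The remaining pieces $q_{k,a}$ are tame and convex, and $q_{k,a}\le f_1+\varepsilon_k$. We claim that

$$q:=\sup_{k,a}(q_{k,a}-\delta_{k,a})>f_1\quad\text{on }U.\tag{2.16}$$

Fix $x\in U$ and $p\in\partial f(x)+h\nabla\nu(x)$, and let $\ell(z)=f_1(x)+\langle p,z-x\rangle$. Then $f_1\ge\ell$. By (2.1), outside any ball about $x$ the difference $f_1-\ell$ is bounded below by a positive multiple of $\|z-x\|$. Hence $f_1-\ell+\varepsilon\ge c\nu$ on $U$ for some $c>0$.

Choose $i\ge\max\{\|p\|,6/c\}$. For every $j$ we have $2Z_k+2\beta_k\le c\nu$, and therefore

$$f_1+\varepsilon_k\ge\ell+2Z_k+2\beta_k.$$

Round the coordinates of $p$ toward zero to obtain $a\in\Lambda_k$. For large $j$ we have $\|p-a\|\le1/i$, and (2.15) gives $|\langle p-a,\cdot\rangle|\le Z_k$. Thus $c_k(a)\ge\ell(0)+2\beta_k$ and $q_{k,a}(x)\ge f_1(x)+\beta_k$. This proves (2.16).

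*Step 3: local finiteness.* We show that, for each $x\in U$, there is $\eta>0$ such that all but finitely many pieces are below $q(x)-\eta$ on a common neighborhood of $x$.

Only finitely many of the numbers $Z_k(x)+\beta_k$ exceed a given positive number, and all $Z_k$ are $2$-Lipschitz. By (2.16) and the bound $q_{k,a}\le f_1+\varepsilon_k$, only finitely many $k$ remain to be considered.

For fixed $k$, the pieces have a common Lipschitz constant. If the assertion failed, there would be such a $k$ and distinct $a_n\in\Lambda_k$ with $\liminf q_{k,a_n}(x)\ge q(x)$. Passing to a subsequence, let $a_n\rightharpoonup a\in\Lambda_k$. Eventually $a_n$ agrees with $a$ on the support of $a$ and differs from $a$, so $|a_n|\ge|a|+1$. Upper semicontinuity of $c_k$ gives

$$q_{k,a}(x)\ge q(x)+2^{-|a|-1}\beta_k=q(x)+2\delta_{k,a},$$

contrary to the definition of $q$.

*Step 4: smoothing.* Take a smooth convex $\vartheta\ge0$ that vanishes exactly on $(-\infty,0]$ and satisfies $\vartheta(1)=1$. Put

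$$G(x)=\inf\Big\{t:\ \sum_{k,a}\vartheta\Big(\frac{q_{k,a}(x)-t}{\delta_{k,a}}\Big)\le1\Big\}.$$

The sum is jointly convex in $(x,t)$, so $G$ is convex. Also $q\le G\le f_1+\varepsilon$. By Step 3, only finitely many terms are nonzero near $(x,G(x))$. At that point the sum equals $1$ and has negative derivative in $t$. By the implicit function theorem, $G$ is tame.

Take $\varepsilon\le h\mu/2$ and apply Lemma 2.6, with $r=2$, to $G+h\nu$. We obtain an analytic $g$ with $D^2g\ge(h\mu/2)I$ and $|g-f_2|\le2\varepsilon$, where $f_2=f+2h\nu$. In particular, $|g-f|\le3h\nu$.

Suppose that $f$ is $C^1$. Let $R(x)$ be the supremum of those $s\le1$ for which $\mathbb B(x,s)\subset U$ and $\nabla f_2(\mathbb B(x,s))$ has diameter at most $h$. This function is positive and $1$-Lipschitz, so we may also require $\varepsilon\le hR/16$. For a unit vector $v$ and $t=R(x)/2$, convexity gives

$$\langle\nabla g(x),v\rangle\le\frac{g(x+tv)-g(x)}t\le\langle\nabla f_2(x),v\rangle+2h.$$

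Hence $\|\nabla g-\nabla f\|\le4h$. Replacing $h$ by $h/4$ finishes the proof. □

**Remark.** Continuity is necessary in Theorem 2.10, since uniform limits preserve it. The theorem therefore identifies exactly the uniform closure of the analytic monotone operators. Our results assert existence: they give no bounds for higher derivatives or for the size of the complex neighborhoods.

## 3. Applications

We return to (1.1), with $C$ nonempty, closed and convex. Consider first the mixed variational inequalities given by

$$F_i(u,v)=\langle A_iu,v-u\rangle+f_i(v)-f_i(u),\qquad i=1,\dots,N.\tag{3.1}$$

**Theorem 3.1.** *Let $A_i:C\to H$ be continuous and monotone, and let $f_i:H\to\mathbf R$ be convex and $C^1$. For every $h>0$ there are analytic functions $F_i^h$ on $H\times H$ that satisfy Condition 1 on $C$ and*

$$|F_i^h(u,v)-F_i(u,v)|\le h\|u-v\|\quad\forall u,v\in C.\tag{3.2}$$

*Given $u^*\in S$, they can be chosen so that $\mathrm{EP}(F_i^h)=\{u^*\}$ for every $i$.*

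*Proof.* In (3.1), replace $A_i$ and $f_i$ by the approximations $B_i$ and $g_i$ of Theorems 2.10 and 2.11, with error $h/4$. The resulting equilibrium problem is equivalent to the variational inequality on $C$ for the strictly monotone operator $B_i+\nabla g_i$. It therefore has at most one solution.

Given $u^*$, add to $B_i$ a constant of norm at most $h/2$ so that this operator agrees with $A_i+\nabla f_i$ at $u^*$. Then $u^*$ is a solution, and (3.2) still holds. □

Under Condition 1 alone a bifunction may be discontinuous, and then (3.2) is impossible with analytic $F_i^h$. Its resolvent can nevertheless be approximated uniformly on the whole space.

**Theorem 3.2.** *Let $F_1,\dots,F_N$ satisfy Condition 1, with resolvents $T_i$, and let $h>0$. There are open convex sets $\Omega_i$ and analytic maximal monotone operators $B_i:\Omega_i\to H$, with coercive derivatives, whose resolvents $T_i^h=(I+B_i)^{-1}$ are analytic and satisfy*

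$$\|T_i^hx-T_ix\|\le h\quad\forall x\in H.\tag{3.3}$$

*Given $u^*\in S$, they can be chosen so that $u^*$ is the only zero of each $B_i$.*

*Proof.* Apply Theorem 2.9(iii) to $2T_i-I$, with $x_0=u^*$ if this point is given. Call the result $R_i$, and put $T_i^h=(I+R_i)/2$. Then (3.3) holds.

Since $\|DR_i\|<1$, the mapping $R_i$ strictly decreases distances. Hence $T_i^h$ is injective and has invertible derivative, so it is an analytic diffeomorphism onto an open set $\Omega_i$. Put $B_i=(T_i^h)^{-1}-I$. Its graph consists of the pairs

$$\big((x+R_ix)/2,\ (x-R_ix)/2\big),\qquad x\in H,$$

so $B_i$ is strictly monotone. By Lemma 2.2, $B_i$ is maximal and $\Omega_i$ is convex.

For $v=DT_i^h(x)w$ we have $\|v\|\le\|w\|$ and

$$\langle DB_i(T_i^hx)v,v\rangle=\tfrac14\big(\|w\|^2-\|DR_i(x)w\|^2\big),$$

which proves coercivity. Finally, $R_iu^*=u^*$ gives $B_iu^*=0$. □

Continuous Newton methods for monotone equations, such as those in [20], require differentiable data. Theorem 3.2 lets them be applied to the regularized equation of [4] under Condition 1 alone.

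**Theorem 3.3.** *Let the $F_i$ satisfy Condition 1, let $S\ne\emptyset$, and fix $x_0\in H$. For $\alpha,h\in(0,1]$, take any $T_i^h$ as in Theorem 3.2 and put $G=\sum_{i=1}^N(I-T_i^h)+\alpha I$. Then the problem*

$$x'(t)=-DG(x(t))^{-1}G(x(t)),\qquad x(0)=x_0,\tag{3.4}$$

*has a unique solution for all $t\ge0$. If $\alpha\to0$ and $(h+e^{-t})/\alpha\to0$, then $x(t)$ converges strongly to the element of $S$ of least norm.*

*Proof.* The operator $G$ is analytic, Lipschitz and $\alpha$-strongly monotone. It is therefore an analytic diffeomorphism of $H$, and (3.4) is equivalent to $G(x(t))=e^{-t}G(x_0)$.

Let $y_\alpha$ solve $\sum_i(I-T_i)y_\alpha+\alpha y_\alpha=0$. By (3.3), $\|G(y_\alpha)\|\le Nh$, so

$$\|x(t)-y_\alpha\|\le\frac{e^{-t}\|G(x_0)\|+Nh}{\alpha}.$$

The norm $\|G(x_0)\|$ is bounded independently of $\alpha$ and $h$. By [4, Theorem 2.7], $y_\alpha$ converges strongly to the least-norm element of $S$ as $\alpha\to0$. □
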